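\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\boldsymbol{q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\out}{\mathsf{OUT}}
\newcommand{\fhw}{\mathsf{fhw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\far}{\mathsf{far}}
\newcommand{\one}{\mathbf{1}}

\title{Relational Clustering with a Sublinear Dependence\\ on the Number of Centers}
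\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering is a basic step of data analysis. In a relational database, the points to be clustered are the results of a join, which is often too large to compute. For an acyclic join over relations of size $N$, the fastest known approximation algorithms for $k$-median and $k$-means spend $\tO(kN)$ time on the database, with hidden factors that are exponential in the number of attributes. This paper improves both dependencies. For every acyclic join query and every constant $\delta>0$, we give randomized $(1+\eps)\gamma$-approximation algorithms for both problems that run in
\[\tO\big((N+k)\,k^{2/3+\delta}\big)+T_\gamma\big(\tO(k)\big)\]
time, where $\gamma$ and $T_\gamma(x)$ are the ratio and the running time of any clustering algorithm on $x$ explicitly given weighted points. The exponent of $k$ does not depend on the query, and the hidden factors are polynomial in the query size, $1/\eps$, and $\log N$. The value $2/3$ uses a recent bound on rectangular matrix multiplication; the bound published in 2024 gives $0.696$. For a fixed cyclic query, $N$ is replaced by $N^{\subw}$, where $\subw$ is the submodular width.
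\end{abstract}

\section{Introduction}
Clustering summarizes a data set by a few representative points. It is used in compression, indexing, and unsupervised learning, most often with the $k$-median or the $k$-means objective.

Classical algorithms expect the points to be the rows of one table. A relational database spreads the coordinates of a point over several tables, and the points appear only after these tables are joined. Since $m$ tables of size $N$ can have $N^m$ join results, one wants to cluster the results without listing them.

Esmailpour and Sintos~\cite{ES24} showed that this is possible at a loss of only a factor $1+\eps$ in the approximation ratio. On an acyclic query, they reduce the join to a small weighted set in $\tO(k^2N+k^4)$ time, which they later improved to $\tO(kN)$~\cite{ES26}. Both algorithms count or sample the join results in one box at a time. Each box costs a pass over the database and each center needs a box, so this approach stops at $kN$. The number of boxes also grows exponentially with the number of attributes.

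In this paper, we show that the equivalent of about $k^{2/3}$ passes is enough for every acyclic query, and that the exponential dependence can be removed at the same time.

\subsection{Notation and problem definition}
\paragraph{Join queries.}
Let $\Q=R_1\Join\dots\Join R_m$ be a join query over a set $\A$ of $d$ real-valued attributes, and let $\A_j$ be the attributes of $R_j$. In the instance $\D$, every relation has at most $N\ge2$ tuples. We write
\[P=\Q(\D)=\{t\in\R^d\mid \pi_{\A_j}(t)\in R_j\text{ for all }j\},\qquad n=|P|,\qquad \bar n=N^m\ge n.\]
A \emph{join tree} is a tree on the relations in which the relations containing any given attribute form a subtree. A query is \emph{acyclic} if it has a join tree. We denote by $\fhw$ and $\subw$ the fractional hypertree width and the submodular width of $\Q$. They satisfy $\subw\le\fhw$, and both equal $1$ for acyclic queries~\cite{Marx}. Except in Section~\ref{sec:cyclic}, the query is acyclic.

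\paragraph{Clustering.}
Let $\phi(t,Y)$ be the Euclidean distance from $t$ to the nearest point of $Y$. We treat $k$-median ($z=1$) and $k$-means ($z=2$) together. For a set $S$ with weights $w$, let $\cost_Y(S)=\sum_{t\in S}w(t)\phi(t,Y)^z$. All tuples of $P$ have weight $1$.

\begin{definition}[Relational $k$-median and $k$-means]
Given $\Q$, $\D$, and $1\le k\le\bar n$, find a set $Y\subset\R^d$ of at most $k$ centers that minimizes $\cost_Y(P)$. This is the geometric version, and $\opt$ denotes its optimal cost. The discrete version also requires $Y\subseteq P$.
\end{definition}

As in~\cite{ES24}, we are given a $\gamma$-approximation algorithm for the same version of the problem on explicit weighted sets. Its running time on $x$ points is $T_\gamma(x)$.

\paragraph{Model.}
We use the real RAM with the floor function and random numbers. In our bounds, $\tO(\cdot)$ hides a polynomial of absolute constant degree in $d$, $m$, $1/\eps$, and $\log N$. In earlier bounds, and in bounds that involve $\subw$, the query is fixed.

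Let $\ell=\lceil c_0\log(d\bar n/\eps)\rceil$ for a large constant $c_0$. An event holds \emph{with high probability} if it fails with probability $2^{-\Omega(\ell)}$. This allows union bounds over $(d\bar n/\eps)^{O(1)}$ events, and the failure probability can be made smaller than any fixed power of $1/N$.

\subsection{Related work}
Curtin et al.~\cite{Curtin} and Moseley et al.~\cite{Moseley} gave constant-factor approximations for relational $k$-means, and Chen et al.~\cite{Chen} constructed coresets with additive error. The first $(1+\eps)\gamma$-approximations, for both objectives, are those of~\cite{ES24}. The fastest ones that we know of are those of~\cite{ES26}, which expand a randomized BBD tree over the join results on demand.

A related line of work evaluates acyclic join-project queries in time that depends on the output size $\out$. Combinatorial algorithms take $O(N\cdot\out^{1-1/w}+\out)$ time, where $w$ is a width of the query that can be arbitrarily large~\cite{Deep,Hu25}. Using fast matrix multiplication, Hu~\cite{Hu24} obtained a bound that would be $O(N\cdot\out^{5/6}+\out)$ if the matrix multiplication exponent were $2$. These algorithms need the entire output to be small. In clustering, we must isolate about $k$ regions from a remainder of arbitrary size.

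We use several known ideas. Abboud et al.~\cite{ABFK} hash a sparse matrix product into a small dense one, and Section~\ref{sec:sampler} extends this idea to join trees. Classifying values as heavy or light along a join tree appears in~\cite{Deep,Hu24,Hu25}. Evaluating additive hash functions by convolution is due to Pagh~\cite{Pagh}, and sampling from a union of sets to Karp, Luby, and Madras~\cite{KLM}. On the geometric side, we use successive sampling~\cite{MP}, heavy cells of randomly shifted grids~\cite{FS,BFLSY,HSYZ}, and importance sampling with a VC-dimension analysis~\cite{FL}.

\subsection{Our results}
Let $\omega(a,b,c)$ be the exponent of multiplying an $x^a\times x^b$ matrix by an $x^b\times x^c$ matrix. Throughout the paper, $\theta$ is any constant with
\begin{equation}\label{eq:theta}
\tfrac23\big(\omega(1,\tfrac12,1)-1\big)<\theta<1 .
\end{equation}
In particular $\theta>2/3$. Vassilevska Williams et al.~\cite{VXXZ} proved $\omega(1,\frac12,1)\le2.042994$, which allows $\theta=0.696$. Building on~\cite{OAI}, the recent preprints~\cite{Uzn,ABZ} prove $\omega(1,\frac12,1)=2$, which allows $\theta=2/3+\delta$ for arbitrarily small $\delta>0$. The proof of our main result uses only~\eqref{eq:theta}.

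Our main result (Theorem~\ref{thm:main}) is a randomized $(1+\eps)\gamma$-approximation for relational $k$-median and $k$-means on acyclic queries, with running time
\[\tO\big(\min\{(N+k)k^\theta,\ kN\}\big)+T_\gamma(\tO(k)).\]
For $k\le N$, the first term is smaller than in~\cite{ES26} by a factor of almost $k^{1/3}$, and smaller than in~\cite{ES24} by almost $k^{4/3}$. The gain over~\cite{ES26} remains polynomial in $k$ up to $k=N^{3/2-\Omega(1)}$. For larger $k$ we match that bound. For every $k$, the dependence on $d$, $m$, and $1/\eps$ is polynomial, and there is no dependence on the spread of the data. Theorem~\ref{thm:cyclic} covers cyclic queries, and Table~\ref{tab} compares it with earlier work.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Method}&\textbf{$k$-median}&\textbf{$k$-means}&\textbf{Running time}\\\hline
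\cite{Curtin}&--&$\gamma^2+4\gamma\sqrt\gamma+4\gamma$&$k^mN^{\fhw}+T_\gamma(k^m)$\\\hline
\cite{Moseley}&--&$320+644(1+\eps)\gamma$&$k^4N^{\fhw}+T_\gamma(k)$\\\hline
\cite{ES24}&$(2+\eps)\gamma$&$(4+\eps)\gamma$&$k^2N^{\fhw}+k^4+T_\gamma(k^2)$\\\hline
\cite{ES26}&$(2+\eps)\gamma$&$(4+\eps)\gamma$&$kN^{\fhw}+T_\gamma(k)$\\\hline
\textbf{NEW}&$(2+\eps)\gamma$&$(2+\eps)\gamma$&$k^{2/3+\delta}(N^{\subw}+k)+T_\gamma(k)$\\\hline
\end{tabular}
\caption{Ratios for the discrete problems and running times for a fixed query, without logarithmic factors. For the geometric problems, both~\cite{ES24} and the new algorithm have ratio $(1+\eps)\gamma$.}
\label{tab}
\end{table}

The method has two further consequences. If the query has a join tree that is a path, the factor multiplying $N$ can be brought arbitrarily close to $\sqrt k$, at the price of a larger additive term in $k$ (Appendix~\ref{app:path}). Moreover, every acyclic join-project query can be evaluated in $\tO((N+\out)\out^\theta)$ time, which improves on~\cite{Hu24} for $\out\le N$ (Appendix~\ref{app:project}).

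\paragraph{Remark 1.} The better constant for discrete $k$-means in Table~\ref{tab} comes from a standard property of the centroid. Our contribution is the running time.

\paragraph{Remark 2.} The bounds are asymptotic. They rely on fast matrix multiplication, and we have not optimized the hidden polynomial.

\section{Preliminaries}
\subsection{Coresets, cells, and samplers}
A weighted set $\C$ is an \emph{$\eps$-coreset} of $P$ if $|\cost_Y(\C)-\cost_Y(P)|\le\eps\,\cost_Y(P)$ for every set $Y$ of at most $k$ centers.

A \emph{product partition} $\Pi$ gives every value of every attribute a label, computable in $\tO(1)$ time. A \emph{cell} consists of the points with a given vector of $d$ labels, and it is represented by that vector. A grid is an example. A cell is \emph{occupied} if it contains a tuple of $P$. For a set $H$ of cells, $P\setminus H$ denotes the tuples of $P$ that lie in none of them.

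A \emph{sampler} for $U\subseteq P$ is a data structure that reports whether $U$ is empty. If it is not, the sampler provides an estimate $\hat n_U\in(1\pm\eps/4)|U|$ and returns independent uniform samples from $U$ on request.

\subsection{Rectangular matrix products}
We need a range of shapes. They all follow from one shape by the usual convexity argument.

\begin{lemma}\label{lem:mm}
Let $2\le\kappa\le s\le\kappa^2$. A matrix with at most $8s$ rows can be multiplied by a matrix with at most $8\kappa^3/s$ columns in $O(\kappa^{2+3\theta})$ time, if the inner dimension is at most $\kappa^2$.
\end{lemma}
\begin{proof}
The function $\omega$ is symmetric and homogeneous, so $\omega(1,2,2)=2\omega(1,\frac12,1)<2+3\theta$. Hence, for some constant integer $a\ge2$, there is a bilinear algorithm with at most $a^{2+3\theta}$ multiplications for the product of an $a\times a^2$ and an $a^2\times a^2$ matrix. Transposition gives a second such algorithm for an $a^2\times a^2$ and an $a^2\times a$ matrix.

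Put $e=\lceil\log_a\kappa\rceil$ and $i=\lfloor\log_a(s/\kappa)\rfloor\in[0,e]$. We recurse $i$ times with the second algorithm and $e-i$ times with the first. This multiplies an $a^{e+i}\times a^{2e}$ matrix by an $a^{2e}\times a^{2e-i}$ matrix. Level $j$ of the recursion costs $O(a^{(2+3\theta)j}a^{4(e-j)})$. Since $2+3\theta>4$, the total is $O(\kappa^{2+3\theta})$. Finally, $a^{e+i}\ge s/a$, $a^{2e}\ge\kappa^2$, and $a^{2e-i}\ge\kappa^3/s$, so $O(1)$ such products suffice.
\end{proof}

\subsection{High level ideas}
Our algorithm accesses the join through one operation: given a set $H$ of about $k$ cells, sample from $P\setminus H$. Rejection sampling from $P$ does not work, because almost all of $P$ may lie in $H$.

Section~\ref{sec:sampler} implements this operation. Cutting an edge of the join tree splits every join result into two halves. If we map the halves to $x$ and $y$ values, respectively, the join results fall into $xy$ buckets, and one matrix product gives all bucket sizes. With $xy=O(k)$ and $x,y=O(k^{2/3})$, this takes about $Nk^{2/3}$ time. A bucket that receives no cell of $H$ contains only tuples that we want.

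No single cut works for all tuples, since one half of a tuple may agree with most cells of $H$. The key step (Lemma~\ref{lem:expose}) shows that every tuple outside $H$ has \emph{some} cut that works. If hashing is unsuitable at every edge, then there is a node around which the tuple splits into at most three parts, each from a known list of $O(k^{1/3})$ values. We then place one part on one side of a cut and two parts on the other. This is the source of the exponent $2/3$.

Section~\ref{sec:alg} builds a coreset from $\tO(1)$ such samplers. At every scale, we repeatedly delete the heavy cells of a randomly shifted grid. We then sample from the average of the uniform distributions on all the sets that remain along the way. We never assign tuples to their nearest centers and never list the cells of a region, which is why the dependence on $d$ is polynomial.

\section{From forbidden cells to matrix products}\label{sec:sampler}
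We are given a product partition and a set $H$ of at most $K$ cells, where $K\ge1$. The goal is a sampler for $P\setminus H$. Let $\kappa\ge2$ be the smallest power of two with $\kappa^3\ge K$.

\subsection{Separating a tuple from the forbidden cells}
\paragraph{Codes.}
Let $\lambda=\lceil\log_2N\rceil+1$. For every $R_j$, we number the distinct label vectors of its tuples by $\lambda$-bit strings. If the projection of a cell on some $\A_j$ has no number, the cell is not occupied and we ignore it. The \emph{code} of any other cell is the concatenation of its $m$ numbers. Different cells have different codes, so we regard $H$ as a set of codes. The code of a tuple $t\in P$ is the code of its cell.

\paragraph{The tree.}
In a join tree of $\Q$, we replace each relation $R_j$, of degree $e_j$, by a path of $\lambda+e_j$ copies of $R_j$. We let $e_j$ of the copies take one original edge each. Each of the other $\lambda$ copies \emph{stores} one bit position of the number of $R_j$. Adding copies does not change the join. We obtain a join tree $\T$ for $P$ with $O(m\log N)$ nodes and maximum degree at most three. Every bit of a code is stored at exactly one node and is determined by the tuple chosen at that node. A node stores at most one bit, and a node of degree three stores none.

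Deleting an edge of $\T$ leaves two components, which we call \emph{opposite branches}. The branches \emph{around} a node $v$ are the components of $\T-v$. For a branch $X$ and a code $c$, let $c_X$ be the (possibly empty) string of bits stored in $X$. For a string $b$ on these positions, let
\[\deg_X(b)=|\{h\in H\mid h_X=b\}|.\]
We call $b$ \emph{popular} if $\deg_X(b)>\kappa^2$. A branch has at most $\kappa$ popular strings.

\paragraph{Sketches.}
We use two kinds of maps on the strings of a branch. A \emph{list map} with $x$ values is given by a list of $x$ distinct strings. It sends a listed string to its position and is undefined elsewhere. A \emph{linear map} with $x$ values, where $x$ is a power of two, is an $\mathbb F_2$-linear map into $\mathbb F_2^{\log_2x}$. Under a uniformly random linear map, two distinct strings collide with probability $1/x$.

A \emph{sketch} consists of opposite branches $X,Z$ and maps $f,g$ of either kind on their strings. A code $c$ falls in the \emph{bucket} $(f(c_X),g(c_Z))$ if both values are defined. A bucket is \emph{free} if no code of $H$ falls in it. The sketch \emph{exposes} a tuple of $P$ if its code falls in a free bucket. An exposed tuple always belongs to $P\setminus H$.

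\paragraph{Algorithm.}
We construct the following sketches. In each case, $Z$ is the branch opposite to $X$.
\begin{enumerate}
\item[(I)] For every branch $X$ and every power of two $r$ with $\kappa\le r<\kappa^2$: the map $f$ lists the strings $b$ with $r<\deg_X(b)\le2r$, and $g$ is a random linear map with $4r$ values.
\item[(II)] For every branch $X$: the maps $f$ and $g$ are independent random linear maps with $8\kappa$ and $8\kappa^2$ values.
\item[(III)] For every node $v$, with one branch $X$ around $v$ chosen arbitrarily: the map $f$ lists the popular strings of $X$, and $g$ lists the strings of $Z$ whose restriction to every other branch around $v$ is popular.
\end{enumerate}
Sketches with an empty list are dropped. There are $\tO(1)$ sketches, and sorting $H$ yields all lists in $\tO(\kappa^3)$ time.

\paragraph{Correctness.}
\begin{lemma}\label{lem:expose}
For each of these sketches there is an $s\in[\kappa,\kappa^2]$ such that $f$ has at most $8s$ values and $g$ has at most $8\kappa^3/s$ values. Every tuple of $P\setminus H$ is exposed by some sketch with probability at least $1/2$.
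\end{lemma}
\begin{proof}
In type (I), the list has at most $\kappa^3/r$ strings, so we take $s=\kappa^3/r$. In the other types we take $s=\kappa$. Indeed, the second list in type (III) has at most $\kappa^2$ strings if $v$ has degree three, and at most $2\kappa\le\kappa^2$ strings otherwise.

Let $c\notin H$ be the code of the tuple. We distinguish three cases.

\emph{Case 1: some branch $X$ has $\kappa<\deg_X(c_X)\le\kappa^2$.} Take the sketch of type (I) that lists $c_X$. A code $h\in H$ can share the bucket of $c$ only if $h_X=c_X$. There are at most $2r$ such codes, and each of them differs from $c$ on $Z$. The bucket therefore fails to be free with probability at most $2r/(4r)=1/2$.

\emph{Case 2: some opposite branches $X,Z$ have $\deg_X(c_X)\le\kappa$ and $\deg_Z(c_Z)\le\kappa$.} Take the sketch of type (II) for $X$. A code of $H$ agrees with $c$ on $X$ only, on $Z$ only, or on neither. Accordingly, the expected number of codes of $H$ in the bucket of $c$ is at most
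\[\frac{\kappa}{8\kappa^2}+\frac{\kappa}{8\kappa}+\frac{\kappa^3}{64\kappa^3}<\frac12 .\]

\emph{Case 3: neither of the above.} Then every edge has a branch $X$ for which $c_X$ is popular. Direct the edge from this branch to the opposite one. A directed tree has a node $v$ with no outgoing edge. The restriction of $c$ to every branch around $v$ is popular, so both halves of $c$ are listed in the sketch of type (III) for $v$. List maps are injective, so $c$ is the only code in its bucket, and this bucket is free.
\end{proof}

\subsection{Counting and sampling the exposed tuples}
We first process the two branches of a sketch separately. For a branch $X$, let $P_X$ be the join of its relations, and let $\B$ be the set of attributes shared by the endpoints of the deleted edge. A tuple $t\in P_X$ determines the string $c_X(t)$ of bits stored in $X$. For a map $f$, define
\[P_X(i,\sigma)=\{t\in P_X\mid f(c_X(t))=i,\ \pi_{\B}(t)=\sigma\}.\]
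At most $N$ values of $\sigma$ occur. The next lemma adds a hash value to the usual dynamic program for counting and sampling in an acyclic join~\cite{Yan,Zhao}.

\begin{lemma}\label{lem:branch}
Let $f$ be a list map or a linear map with $x$ values. All numbers $|P_X(i,\sigma)|$ can be computed in $\tO(Nx)$ time. Afterwards, a uniform sample from any nonempty $P_X(i,\sigma)$ takes $\tO(x)$ time.
\end{lemma}
\begin{proof}
Suppose that $f$ is linear. Root $X$ at the endpoint of the deleted edge. For a node $u$, let $\B_u$ be the attributes that it shares with its parent, with $\B_u=\B$ at the root. For a tuple $r$ of the relation at $u$, let $\beta_u(r)$ be the value of the stored bit times the corresponding column of $f$. If $u$ stores no bit, let $\beta_u(r)=0$. Then $f(c_X(t))$ is the sum of these contributions over the nodes of $X$.

Let $W_{u,r}(i)$ count the join results of the subtree of $u$ that use $r$ at $u$ and whose contributions sum to $i$. Let $V_{u,\sigma}$ be the sum of the vectors $W_{u,r}$ with $\pi_{\B_u}(r)=\sigma$. Once $r$ is fixed, the join tree property makes the choices in the subtrees of the children independent. The node $u$ has at most two children $v,v'$, and
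\begin{equation}\label{eq:dp}
W_{u,r}(i)=\sum_{j+j'+\beta_u(r)=i}V_{v,\pi_{\B_v}(r)}(j)\cdot V_{v',\pi_{\B_{v'}}(r)}(j'),
\end{equation}
where a missing child contributes the indicator vector of $0$. This is a convolution over $\mathbb F_2^{\log_2 x}$, which the Walsh--Hadamard transform computes in $\tO(x)$ time. There are $\tO(N)$ pairs $(u,r)$, and at the root $V_{u,\sigma}(i)=|P_X(i,\sigma)|$.

For sampling, we store the prefix sums of the sum that defines each $V_{u,\sigma}(i)$. Given $(u,\sigma,i)$, we choose $r$ with probability $W_{u,r}(i)/V_{u,\sigma}(i)$ by binary search. We then choose one of the $x$ terms of~\eqref{eq:dp} with probability proportional to its value, and recurse independently in the children. By induction the result is uniform. Each node takes $\tO(x)$ time.

If $f$ is a list map, we handle each listed string separately. At every node that stores a bit, we delete the tuples that disagree with the string. We then run the procedure above for the linear map with one value.
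\end{proof}

\begin{lemma}\label{lem:sketch}
Let $E$ be the set of tuples exposed by a sketch of Lemma~\ref{lem:expose}. We can compute $|E|$ in $\tO((N+\kappa^2)\kappa^{3\theta})$ time. Afterwards, a uniform sample from $E$ takes $\tO(\kappa^2)$ time, and membership in $E$ can be tested in $\tO(1)$ time.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:branch}, we compute the matrices $G[i,\sigma]=|P_X(i,\sigma)|$ and $G'[\sigma,j]=|P_Z(j,\sigma)|$ in $\tO(N\kappa^2)$ time. The two branches share only the attributes $\B$. Hence the join results in bucket $(i,j)$ correspond bijectively to the disjoint union of the sets $P_X(i,\sigma)\times P_Z(j,\sigma)$, and their number is $(GG')[i,j]$.

We split the values $\sigma$ into at most $\lceil N/\kappa^2\rceil$ blocks of size at most $\kappa^2$. By Lemma~\ref{lem:mm}, the contributions of all blocks to $GG'$ take $O((N+\kappa^2)\kappa^{3\theta})$ time. For each of the $O(\kappa^3)$ buckets, we store the prefix sums of these contributions. We also find the free buckets by mapping all codes of $H$, and store the prefix sums of their sizes. The last of these sums is $|E|$. All these steps fit in the same time bound.

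To sample, we choose a free bucket $(i,j)$ with probability proportional to its size, and then a block with probability proportional to its contribution. Both choices are binary searches. We scan the block to choose $\sigma$ with probability proportional to $G[i,\sigma]G'[\sigma,j]$. Finally, we join independent uniform samples from $P_X(i,\sigma)$ and $P_Z(j,\sigma)$. The probabilities telescope to $1/|E|$, and the time is $\tO(\kappa^2)$.

To test membership, we look up the projections of the tuple in the relations and check whether it falls in a free bucket.
\end{proof}

\paragraph{Combining the sketches.}
We construct the family of sketches $\ell$ times independently. Let $E_1,\dots,E_J$ be all the exposed sets, so $J=\tO(1)$. By Lemma~\ref{lem:expose} and a union bound over $P$, we have $\bigcup_jE_j=P\setminus H$ with high probability.

If $\sum_j|E_j|=0$, we report that the set is empty. Otherwise we follow~\cite{KLM}. A \emph{trial} chooses $j$ with probability proportional to $|E_j|$, draws $t$ uniformly from $E_j$, and accepts if no earlier set contains $t$. Every tuple of the union is drawn and accepted with probability exactly $1/\sum_j|E_j|$. Thus an accepted tuple is uniform, and a trial accepts with probability $|P\setminus H|/\sum_j|E_j|\ge1/J$. With high probability, $J\ell$ trials produce a sample; if they do not, we declare failure. By the Chernoff bound, $O(J\ell/\eps^2)$ trials estimate $|P\setminus H|$ within a factor $1\pm\eps/4$.

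\paragraph{Running time.}
Since $\kappa^3=O(K)$, the construction takes $\tO((N+K)K^\theta)$ time, and a sample takes $\tO(K^{2/3})$ time.

For very large $K$, a direct method is faster. Group the codes outside $H$ by their shortest prefix that is not a prefix of a code in $H$. There are at most $Km\lambda$ groups, and a trie of $H$ lists them. A prefix is a selection on the individual relations. As in the list case of Lemma~\ref{lem:branch}, the join results of a group can thus be counted in $\tO(N)$ time and then sampled in $\tO(1)$ time. Choosing a group with probability proportional to its count gives a sampler.

\begin{theorem}\label{thm:sampler}
Given an acyclic join query, a database instance, and a set $H$ of at most $K$ cells of a product partition, a sampler for $P\setminus H$ can be constructed with high probability in $\tO((N+K)K^\theta)$ time, with $\tO(K^{2/3})$ time per sample. Alternatively, it can be constructed in $\tO(KN)$ time, with $\tO(1)$ time per sample.
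\end{theorem}

\section{Efficient algorithms}\label{sec:alg}
In this section we use only Theorem~\ref{thm:sampler}, the bound $n\le\bar n$, and, for each attribute, a list of at most $N$ values that includes all its values in $P$. Every sampler is built with fresh randomness.

\subsection{Removing heavy cells}
\paragraph{Algorithm.}
Algorithm~\ref{alg:peel} repeatedly samples the remaining tuples and removes the cells that receive many samples.

\begin{algorithm}[t]
\caption{\textsc{Peel}$(\Pi,K)$}\label{alg:peel}
$H=\emptyset$; \quad $I=\lceil\log_{4/3}\bar n\rceil+1$\;
\For{$i=0,\dots,I$}{
 Build and keep a sampler for $U_i=P\setminus H$ \quad(Theorem~\ref{thm:sampler})\;
 \lIf{$U_i=\emptyset$}{stop and report \emph{exhausted}}
 Draw $8K\ell$ samples from $U_i$\;
 Add to $H$ every cell of $\Pi$ that contains at least $\ell$ samples\;
}
\end{algorithm}

\paragraph{Correctness.}
A nonempty set $U$ is \emph{scattered} if any $K$ cells together contain at most half of $U$.

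\begin{lemma}\label{lem:peel}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] A cell added in round $i$ contains at least $|U_i|/(16K)$ tuples of $P$, all of them in $U_i$.
\item[(b)] If the run is not exhausted, some $U_i$ is scattered. This set contains every tuple outside the final $H$.
\item[(c)] If at most $K$ cells are occupied, the run is exhausted. In every exhausted run, $H$ is the set of occupied cells.
\end{enumerate}
\end{lemma}
\begin{proof}
A cell with fewer than $|U_i|/(16K)$ tuples of $U_i$ expects fewer than $\ell/2$ samples. A cell with more than $|U_i|/(4K)$ tuples expects more than $2\ell$. By the Chernoff bound and a union bound over rounds and occupied cells, no cell of the first kind is added and every cell of the second kind is added. This gives (a).

If the run is not exhausted, then $|U_I|\ge1>(3/4)^I|U_0|$, so some round $i<I$ removes less than a quarter of $U_i$. Take any $K$ cells. Those added in round $i$ contain at most $|U_i|/4$ tuples in total. Each of the others contains at most $|U_i|/(4K)$ tuples of $U_i$. Thus $U_i$ is scattered. The second claim in (b) holds because $H$ only grows.

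If at most $K$ cells are occupied, no subset of $P$ is scattered. Since only occupied cells are added, (c) follows from (b).
\end{proof}

\paragraph{Running time.}
A round adds at most $8K$ cells, so $|H|=\tO(K)$ at all times. By Theorem~\ref{thm:sampler}, \textsc{Peel} takes $\tO(\Gamma(K))$ time, where
\[\Gamma(K)=\min\{(N+K)K^\theta,\ KN\}.\]
Another $\tO(K)$ samples from the kept samplers take the same time.

As a first application, we estimate $\opt$ roughly. This limits the number of scales that we have to consider.

\begin{lemma}\label{lem:crude}
In $\tO(\Gamma(k))$ time, with high probability, we can either find that $n\le k$ and list $P$, or compute $\Delta>0$ with $(\Delta/2)^z\le\opt\le\bar n(\sqrt dN\Delta)^z$.
\end{lemma}
\begin{proof}
Sort the list of values of every attribute. Let $\Delta_0=0$, and let $\Delta_1<\dots<\Delta_s$ be the distinct lengths of the gaps between consecutive values, over all attributes. Let $\Pi_j$ be the product partition that cuts every attribute at the gaps longer than $\Delta_j$, and let $\nu_j$ be its number of occupied cells. By Lemma~\ref{lem:peel}(c), \textsc{Peel}$(\Pi_j,k)$ decides whether $\nu_j\le k$, and in that case it lists the occupied cells.

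We have $\nu_0=n$, which handles the case $n\le k$. Otherwise $\nu_0>k\ge\nu_s=1$, and binary search finds $j$ with $\nu_{j-1}>k\ge\nu_j$. Set $\Delta=\Delta_j$.

Tuples in different cells of $\Pi_{j-1}$ are at distance at least $\Delta$. Among $k+1$ such tuples, two have the same nearest optimal center, and one of these two is at distance at least $\Delta/2$ from it. Tuples in the same cell of $\Pi_j$ differ by at most $N\Delta$ in every coordinate. Choosing one tuple from each occupied cell as a center gives the upper bound.
\end{proof}

\subsection{Acyclic queries}
If $n\le k$, then $P$ is both a coreset and an optimal solution. From now on $n>k$, so $\opt>0$.

\paragraph{Algorithm.}
Let $\Delta$ be given by Lemma~\ref{lem:crude}. We use the scales $\rho_j=2^j\Delta/(2\bar n)$ for $j=0,\dots,L$, where $L$ is the first index with $\rho_L\ge4\bar n\sqrt dN\Delta$. Then $L=\tO(1)$, and
\begin{equation}\label{eq:scales}
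\rho_0^z\le\opt/n,\qquad \rho_L^z\ge4\,\opt .
\end{equation}
Algorithm~\ref{alg:coreset} runs \textsc{Peel} on $\ell$ random grids at each scale. It collects all nonempty sets $U_i$, represented by their samplers, in a list $\F$ of length $F$. Every run contributes $U_0=P$, so $P\in\F$ and $L+1\le F=\tO(1)$. The coreset is drawn from the distribution
\[p(t)=\frac1F\sum_{U\in\F:\ t\in U}\frac1{|U|}.\]
Let $\hat p(t)$ be the same expression with $\hat n_U$ in place of $|U|$. The parameters are
\[\Lambda=96d^3F,\qquad \eta=\frac{\eps}{36F},\qquad M=\big\lceil\Lambda^2\eta^{-6}(d+3)k\ell\big\rceil=\tO(k).\]

\begin{algorithm}[t]
\caption{\textsc{RelCoreset}$(\Q,\D,k,\eps)$}\label{alg:coreset}
Compute $\Delta$ and the scales $\rho_0,\dots,\rho_L$; \quad $\F=$ empty list; \quad $\C=\emptyset$\;
\ForEach{$j=0,\dots,L$ and each of $\ell$ repetitions}{
 $\Pi\leftarrow$ grid of side length $2d\rho_j$ with a uniformly random shift\;
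 Run \textsc{Peel}$(\Pi,6k)$ and append its nonempty sets $U_i$ to $\F$\;
}
\For{$i=1,\dots,M$}{
 Choose $U$ uniformly from $\F$ and draw $t_i$ uniformly from $U$\;
 Add $t_i$ to $\C$ with weight $1/(M\hat p(t_i))$\;
}
\Return $\C$\;
\end{algorithm}

\paragraph{Correctness.}
We first show that every tuple lies in a cell that is both small and well populated, relative to its sampling probability. We then show that this property makes $\C$ a coreset. The cells in the next lemma are used only in the analysis.

\begin{lemma}\label{lem:cells}
With high probability, there are $L+1$ grids and, for every $t\in P$, a cell $\square_t\ni t$ of one of them, such that
\begin{equation}\label{eq:cells}
\diam(\square_t)^z\le\Lambda\,p(t)\,\opt
\qquad\text{and}\qquad
|P\cap\square_t|\ge\frac1{\Lambda k\,p(t)} .
\end{equation}
\end{lemma}
\begin{proof}
Fix an optimal set of centers. Call a grid of scale $j$ \emph{good} if the balls of radius $\rho_j$ around these centers meet at most $6k$ cells. In each coordinate, independently, the grid cuts the projection of such a ball once with probability $1/d$, and otherwise does not cut it. The balls therefore meet at most $k(1+1/d)^d<3k$ cells in expectation (cf.~\cite{BFLSY}). By Markov's inequality, a grid is good with probability at least $1/2$. With high probability, every scale has a good grid and every run satisfies Lemma~\ref{lem:peel}.

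Fix one good grid at each scale. We say that $t$ is \emph{removed at scale $j$} if the run on that grid adds the cell of $t$ to $H$. Suppose that $t$ is not removed at scale $j$. By Lemma~\ref{lem:peel}, $t$ lies in a set $U\in\F$ that is scattered for this grid. At least half of $U$ is then farther than $\rho_j$ from the optimal centers. Since $p(t)\ge1/(F|U|)$, we get
\begin{equation}\label{eq:survive}
\rho_j^z\le\frac{2\,\opt}{|U|}\le2F\,p(t)\,\opt .
\end{equation}
By~\eqref{eq:scales}, the first inequality is impossible for $j=L$. So every tuple is removed at some scale.

Let $j$ be the smallest scale at which $t$ is removed, and let $\square_t$ be its cell at that scale. Its diameter is $2d^{3/2}\rho_j$. If $j\ge1$, then~\eqref{eq:survive} for scale $j-1$ gives
\[\diam(\square_t)^z\le16d^3\rho_{j-1}^z\le32d^3F\,p(t)\,\opt .\]
If $j=0$, the same final bound follows from~\eqref{eq:scales} and $p(t)\ge1/(Fn)$.

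Finally, let $U\in\F$ be the set from which $\square_t$ was removed. By Lemma~\ref{lem:peel}(a), $t\in U$ and $|P\cap\square_t|\ge|U|/(96k)\ge1/(96kF\,p(t))$.
\end{proof}

We condition on Lemma~\ref{lem:cells} and on the correctness of the samplers. The tuples $t_1,\dots,t_M$ are then independent with distribution $p$. For a function $f$ on $P$, let
\[S(f)=\sum_{t\in P}f(t),\qquad \hat S(f)=\frac1M\sum_{i=1}^M\frac{f(t_i)}{p(t_i)} .\]
The expectation of $\hat S(f)$ is $S(f)$. Put $\tau(t)=\diam(\square_t)/\eta$. For a set $Y$ of centers, we split the cost of a tuple into
\[\near_Y(t)=\min\{\phi(t,Y),\tau(t)\}^z\qquad\text{and}\qquad \far_Y(t)=\phi(t,Y)^z-\near_Y(t).\]

\begin{lemma}\label{lem:near}
With high probability, $|\hat S(\near_Y)-S(\near_Y)|\le\eta\,\opt$ for all sets $Y$ of at most $k$ centers.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $E_{Y,s}=\{t\in P\mid\phi(t,Y)^z>s\,\tau(t)^z\}$. Then
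\[\near_Y(t)=\int_0^1\tau(t)^z\,\one_{E_{Y,s}}(t)\,ds .\]
It is therefore enough to prove the bound for the function $\tau^z\one_E$, for every set $E$ of the form $E_{Y,s}$.

For a single center $y$, the condition is $\|t\|^2-2\langle t,y\rangle+\|y\|^2-s^{2/z}\tau(t)^2>0$. It says that the point $(t,\|t\|^2,\tau(t)^2)$ lies in a halfspace of $\R^{d+2}$. These halfspaces have VC dimension $d+3$, so by Sauer's lemma they define at most $(n+1)^{d+3}$ subsets of $P$. Each $E_{Y,s}$ is an intersection of at most $k$ such subsets. Hence there are at most $(n+1)^{(d+3)k}$ sets $E$.

By the first inequality in~\eqref{eq:cells}, $\tau(t)^z/p(t)\le\Lambda\eta^{-2}\opt$. For a fixed $E$, Hoeffding's inequality shows that the error exceeds $\eta\,\opt$ with probability at most $2\exp(-2M\eta^6/\Lambda^2)\le2\exp(-2(d+3)k\ell)$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:far}
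With high probability, $|\hat S(\far_Y)-S(\far_Y)|\le8\eta F\,\cost_Y(P)$ for all sets $Y$ of at most $k$ centers.
\end{lemma}
\begin{proof}
Partition $P$ into the nonempty groups $P_\square=\{t\mid\square_t=\square\}$, and let $n_\square=|P\cap\square|\ge|P_\square|$. By the second inequality in~\eqref{eq:cells}, the variable $\one_{P_\square}(t_i)/p(t_i)$ lies in $[0,\Lambda kn_\square]$. Its mean is $|P_\square|$, so its variance is at most $\Lambda kn_\square^2$. By Bernstein's inequality,
\begin{equation}\label{eq:group}
\big|\hat S(\one_{P_\square})-|P_\square|\big|\le\eta\,n_\square
\end{equation}
fails with probability at most $2\exp(-M\eta^2/(3\Lambda k))$. There are at most $n$ groups, so~\eqref{eq:group} holds for all of them with high probability. This event does not depend on $Y$.

Fix $Y$ and a group $P_\square$ on which $\far_Y$ is not identically zero. On this group, $\tau$ has the constant value $\tau_\square=\diam(\square)/\eta$. Let $b=\max_{u\in P\cap\square}\phi(u,Y)$, so $b>\tau_\square$. By the triangle inequality, every $u\in P\cap\square$ has $\phi(u,Y)\ge(1-\eta)b$, and hence
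\begin{equation}\label{eq:flat}
(1-2\eta)b^z\le\phi(u,Y)^z\le b^z .
\end{equation}
On $P_\square$ we have $\far_Y(t)=\max\{0,\phi(t,Y)^z-\tau_\square^z\}$. Therefore
\[\far_Y\cdot\one_{P_\square}=(b^z-\tau_\square^z)\one_{P_\square}-\xi\]
for a function $\xi$ with $0\le\xi\le2\eta b^z\one_{P_\square}$. By~\eqref{eq:group}, the first term has error at most $\eta b^zn_\square$, and both $S(\xi)$ and $\hat S(\xi)$ lie in $[0,2\eta(1+\eta)b^zn_\square]$. The error of the group is thus at most $4\eta b^zn_\square$. By~\eqref{eq:flat}, this is at most $8\eta\,\cost_Y(P\cap\square)$.

The cells come from $L+1\le F$ grids, so every tuple lies in at most $F$ of them. Summing over the groups proves the lemma.
\end{proof}

\begin{lemma}\label{lem:coreset}
With high probability, $\C$ is an $\eps$-coreset of $P$.
\end{lemma}
\begin{proof}
Since $\opt\le\cost_Y(P)$, Lemmas~\ref{lem:near} and~\ref{lem:far} show that $\hat S(\phi(\cdot,Y)^z)$ is within a factor $1\pm9\eta F=1\pm\eps/4$ of $\cost_Y(P)$, for all $Y$. Every weight $1/(M\hat p(t_i))$ is within a factor $1\pm\eps/4$ of $1/(Mp(t_i))$. The product of the two factors lies in $[1-\eps,1+\eps]$.
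\end{proof}

To cluster $P$, we construct $\C$ with accuracy $\eps/5$ and run the $\gamma$-approximation algorithm on it. Let $Y$ be its output, and let $Y^*$ be an optimal geometric solution for $P$. In the geometric version,
\[\cost_Y(P)\le\frac{\cost_Y(\C)}{1-\eps/5}\le\frac{\gamma\,\cost_{Y^*}(\C)}{1-\eps/5}\le\frac{1+\eps/5}{1-\eps/5}\,\gamma\,\opt\le(1+\eps/2)\gamma\,\opt .\]
In the discrete version, $Y\subseteq\C\subseteq P$, and the second inequality loses a factor of $2$. To see this, take an optimal geometric clustering of $\C$ and replace each center by a point of its cluster, chosen with probability proportional to weight. For $z=1$, the expected cost at most doubles by the triangle inequality. For $z=2$, each center is the centroid of its cluster, so the expected cost exactly doubles.

\paragraph{Running time.}
We run \textsc{Peel} $\tO(1)$ times with $K\le6k$, and then draw $\tO(k)$ samples. This takes $\tO(\Gamma(k))$ time. Whether $t\in U$ is decided by looking up the cell of $t$ in the corresponding set $H$, so each weight takes $\tO(1)$ time. We have proved our main theorem.

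\begin{theorem}\label{thm:main}
Let $\Q$ be an acyclic join query with $m$ relations and $d$ attributes, let $\D$ be an instance with at most $N$ tuples per relation, let $\eps\in(0,1)$, and let $\theta$ satisfy~\eqref{eq:theta}. For both $k$-median and $k$-means, an $\eps$-coreset $\C\subseteq\Q(\D)$ of size $\tO(k)$ can be computed with high probability in
\[\tO\big(\min\{(N+k)k^\theta,\ kN\}\big)\]
time, where $\tO$ hides a polynomial in $d$, $m$, $1/\eps$, and $\log N$. In additional time $T_\gamma(\tO(k))$, we obtain a $(1+\eps)\gamma$-approximation for the geometric problem, or a $(2+\eps)\gamma$-approximation for the discrete problem.
\end{theorem}

\subsection{Cyclic queries}\label{sec:cyclic}
We use the PANDA algorithm of Abo Khamis, Ngo, and Suciu~\cite{PANDA}. For a fixed join query $\Q$, it computes in $\tO(N^{\subw})$ time a constant number of acyclic join queries $\Q_i$ over $\A$, one per tree decomposition, and instances $\D_i$ of size $\tO(N^{\subw})$, such that $\Q(\D)=\bigcup_i\Q_i(\D_i)$.

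The union need not be disjoint, but our sampler already handles overlaps. Given $H$, we build the sketches of every instance and put all their exposed sets in one list $E_1,\dots,E_J$. With high probability, their union is $\Q(\D)\setminus H$. The trials in Section~\ref{sec:sampler} need only sizes, samples, and membership tests for these sets, which Lemma~\ref{lem:sketch} provides. For the trie method, we combine the sets $\Q_i(\D_i)\setminus H$ in the same way. Hence Theorem~\ref{thm:sampler} holds for $\Q$ with $N^{\subw}$ in place of $N$ in the running time. The other two facts used in Section~\ref{sec:alg}, the bound $n\le\bar n$ and the lists of values, hold for every join.

\begin{theorem}\label{thm:cyclic}
For every fixed join query, the coreset and the approximations of Theorem~\ref{thm:main} can be computed with high probability in time
\[\tO\big(\min\{(N^{\subw}+k)k^\theta,\ kN^{\subw}\}\big)+T_\gamma(\tO(k)).\]
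\end{theorem}

\section{Conclusion}
We showed that relational $k$-median and $k$-means need polynomially less than one pass over the database per center, with an exponent that does not depend on the query and an overhead that is polynomial in the size of an acyclic query. Several questions remain open. We do not know whether the exponent $2/3$ is optimal, or whether the exponent $1/2$ of Appendix~\ref{app:path} can be approached on all join trees. It would also be useful to reduce the additive term $k^{1+\theta}$ to $\tO(k)$, and to obtain the same bounds deterministically.

\appendix
\section{Faster algorithms when the join tree is a path}\label{app:path}
This case includes chain joins and joins of any number of relations on one common key. We change the parameters of Section~\ref{sec:sampler} as follows.

\paragraph{Algorithm.}
When constructing $\T$, we attach the original edges to the ends of the paths of copies, so that $\T$ is a path. Let $\kappa\ge2$ be the smallest power of two with $\kappa^2\ge K$, and call a string popular if its degree exceeds $\kappa$. A branch again has at most $\kappa$ popular strings. We use only the sketches of type (III) and those of type (II), now with $8\kappa$ values on both sides. In Lemma~\ref{lem:sketch}, we use blocks of size $\kappa^b$ for a constant integer $b\ge1$.

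\paragraph{Correctness.}
Let $c\notin H$. Suppose that neither half of $c$ is popular at some edge. In the sketch of type (II), the expected number of codes of $H$ in the bucket of $c$ is then at most $\frac18+\frac18+\frac1{64}<\frac12$. If there is no such edge, Case~3 of Lemma~\ref{lem:expose} applies. No node has degree three, so the lists in type (III) have at most $\kappa$ and $2\kappa$ strings.

\paragraph{Running time.}
All maps have $O(\kappa)$ values, so the branches take $\tO(N\kappa)$ time. Each full block takes $O(\kappa^{\omega(1,b,1)+2\delta})$ time, and a remaining partial block takes $O(\kappa^{b+2})$ time by the naive product. A sample takes $\tO(\kappa^b)$ time. Section~\ref{sec:alg} is unchanged, which gives the following.

\begin{theorem}
Suppose that $\Q$ has a join tree that is a path. For every constant integer $b\ge1$ and every constant $\delta>0$, the coreset of Theorem~\ref{thm:main} can be computed with high probability in time
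\[\tO\big(Nk^{(\omega(1,b,1)-b)/2+\delta}+k^{1+b/2}\big).\]
\end{theorem}
By the bound $\omega(1,b,1)\le1+b+\frac1{4b}$ of~\cite{Uzn}, the first term is at most $Nk^{1/2+1/(8b)+\delta}$. For example, $b=1$ gives $\tO(Nk^{5/8+\delta}+k^{3/2})$.

\section{Extension to join-project queries}\label{app:project}
Let $\B\subseteq\A$ be the output attributes. We label every value of an attribute in $\B$ by itself, and give all values of the other attributes the same label. The occupied cells then correspond to the tuples of $\pi_{\B}(\Q(\D))$. We run \textsc{Peel} with $K=1,2,4,\dots$ until a run is exhausted. By Lemma~\ref{lem:peel}(c), this happens at the latest when $K\ge\out$, and $H$ is then the output. The running times form a geometric sum.

\begin{theorem}
For every acyclic join query $\Q$ and every $\B\subseteq\A$, the set $\pi_{\B}(\Q(\D))$ can be computed in $\tO((N+\out)\,\out^{\theta})$ time with high probability, where $\out\ge1$ is its size.
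\end{theorem}

\end{document}
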